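# The genotyping cost of detecting a polygenic trait: an optimal selective genotyping that varies along the genome

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many genotypes are needed to detect the QTLs of a trait of unknown architecture, when phenotypes are free and each individual may be typed at its own markers. We work in a backcross under Haldane's model, with $K$ chromosomes of bounded length, total length $T$ Morgans, and $M=K+2T\to\infty$. The trait is additive, with Gaussian environmental noise and no major gene, and $N=M^{a+o(1)}$ individuals are phenotyped, with $a>1$. QTLs outside the scanned genome are allowed under both hypotheses. The signal $H$ is the integrated squared correlation between trait and genome, which is the heritability of the scanned genome when the QTLs are unlinked.

Over all sequential designs using $bM$ genotypes, the minimax power at level $\alpha$ against $H\ge h^2$ tends to
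$$1-(1-\alpha)e^{-bh^2/\kappa},\qquad \kappa=\frac1{\sqrt{2\pi e}}\log\frac a{a-1}.$$
After a short initial stage, an optimal design types each marker on less and less extreme individuals for as long as its chi-square statistic exceeds one. The surviving markers form a Poisson sample weighted by squared correlation. This gives estimators of $H$ and of its distribution over effect sizes. In contrast, non-sequential designs with $r$ maps of prescribed sizes need $M^{1+1/(r+1)+o(1)}$ genotypes.

**Keywords:** Selective genotyping, Sequential design, Minimax test, Heritability, Square-root boundary

**AMS Subject Classification:** 62L05; 62C20; 60G40; 92D10

## 1. Motivation

Selective genotyping [11, 12] reserves genotyping for individuals with extreme phenotypes, who are the most informative about Quantitative Trait Loci (QTLs). It has mainly been studied with all selected individuals typed on one map [6, 15, 17, 20]. The paper introducing the AdaptSgenoLasso [16] lets the selection vary along the genome: the most extreme individuals are typed on a dense map, and the next ones on a sparse map. Its Lemmas 4.3 and 4.4 treat phenotyping as free, count genotypes, and give conditions under which two maps improve the local efficiency at a given locus.

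This raises the underlying design question. *How much can be saved by letting the selection vary along the genome, and which design saves the most?* The difficulty is that the number of QTLs is unknown. A few QTLs call for many markers on few individuals, and many small QTLs call for the opposite.

We answer the question for genome-wide detection, under the assumptions of Section 2. With $M$ the effective number of loci, the required numbers of genotypes are as follows.

| Design | Genotypes needed |
|---|---|
| One map (classical selective genotyping) | $M^{3/2+o(1)}$ |
| Two maps, as in [16] | $M^{4/3+o(1)}$ |
| $r$ maps | $M^{1+1/(r+1)+o(1)}$ |
| Unrestricted sequential design | order $M$, with an exact constant |

Sequential genotyping was proposed by Motro and Soller [14], and multistage QTL mapping by Satagopan, Sen and Churchill [19]. The closest mathematical work concerns adaptive detection of sparse signals [4], and finding or counting biased coins [10, 13]. For signals of unknown sparsity sampled one coordinate at a time, the upper and lower bounds of [2, 9] are linear in the dimension and agree up to logarithmic factors.

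Here those factors matter. Ignorance of the architecture costs a logarithm, and the extremes save one. We find the exact balance, with linkage and at fixed heritability. To our knowledge, neither the sharp lower bound nor the Poisson sampling property has been obtained before.

## 2. Model

We consider a backcross. The scanned genome has $K$ independent chromosomes, whose lengths are bounded by a fixed constant and sum to $T$. A chromosome of length zero is an unlinked marker. On each chromosome the genotype $X(t)\in\{-1,1\}$ starts from a random sign and switches at the points of a unit Poisson process. Thus $\mathrm E X(t)X(t')=\rho(t,t')$, which is $e^{-2|t-t'|}$ on a common chromosome and $0$ otherwise.

Let $\mu$ be twice the Lebesgue measure on the scanned genome, plus a mass $1/2$ at each chromosome end. Its total mass is $M=K+2T$, the size of a map with a marker every 50 cM. Direct integration gives
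$$\int\rho^2(t,s)\,\mu(dt)=1\quad\text{for every scanned }s.\tag{1}$$

The trait, normalized to have mean $0$ and variance $1$, is
$$Y=\sum_{s}q_sX(t_s^\star)+\sigma\varepsilon,\tag{2}$$
with $\varepsilon$ standard normal and independent of $X$. The number, locations and effects of the QTLs are unknown. Some may lie on further independent chromosomes that are not scanned. Write $G_c$ for the contribution of chromosome $c$ to (2), and $v_c=\operatorname{Var}G_c$.

Put $L=\log M$. We let $M\to\infty$ and assume throughout:

- **(A1)** $N=M^{a+o(1)}$ independent individuals are phenotyped, for a fixed $a>1$.
- **(A2)** $\sigma\ge\sigma_0$, for a fixed $\sigma_0>0$.
- **(A3)** There is no major gene: $|G_c|\le\omega:=L^{-20}$ for every chromosome.

The exponent $20$ has not been optimized. The correlation profile and the total signal are
$$\theta(t)=\mathrm E\,YX(t)=\sum_sq_s\rho(t,t_s^\star),$$
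$$H=\int\theta^2d\mu=\sum_{s,s'}q_sq_{s'}\,(1+2|t_s^\star-t_{s'}^\star|)\,\rho(t_s^\star,t_{s'}^\star),$$
where the last sum is over pairs on a common scanned chromosome. So $H$ equals the heritability of the scanned genome if each chromosome carries at most one QTL. It is at least that heritability if linked QTLs have effects of the same sign. It can be smaller for linked QTLs in repulsion.

A *call* reveals one value $X_j(t)$, for one individual $j$ at one scanned location $t$. A *design with budget $B$* sees all phenotypes and then makes at most $B$ calls. Each call may depend on the phenotypes, earlier answers and external randomness.

Fix $0<h^2<1-\sigma_0^2$. We test
$$\mathcal H_0:\text{ no QTL lies on the scanned genome}\qquad\text{against}\qquad H\ge h^2.$$
A test has *asymptotic level* $\alpha\in[0,1)$ if its rejection probability is at most $\alpha+o(1)$, uniformly over $\mathcal H_0$.

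## 3. Outline

### 3.1. Preliminaries

Constants $C$ may change from line to line. All estimates are uniform over architectures satisfying (A2) and (A3). An event is *negligible* if its probability is $O(M^{-10})$. The standard normal density is $\varphi$. We use three standard tools.

*Freedman's inequality* [8]. Consider a martingale started at zero, with increments bounded by $d$. The probability that it reaches absolute value $x$ while its predictable variation is at most $v$ is at most $2\exp\{-x^2/(2v+2dx)\}$.

*Skorokhod embedding.* A centred two-valued increment $\Delta$ is realized by the exit of Brownian motion from an interval. The exit time has mean $\mathrm E\Delta^2$ and second moment at most $C\,\mathrm E\Delta^4$. Its tail is exponential on the scale of the squared interval length.

*Hellinger criterion.* Consider two laws of a finite discrete sequence, with the same law for the initial information. Let $p_k,p_k'$ be the conditional laws of its $k$th term, and $d_k^2=1-\sum\sqrt{p_kp_k'}$. If $\sum d_k^2\to0$ in probability under the first law, then the total variation distance tends to zero. Indeed, $\prod_k\sqrt{p_k'/p_k}/(1-d_k^2)$ is a mean-one martingale, of variance $O(\epsilon)$ when stopped before $\sum d_k^2$ exceeds $\epsilon$.

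Several ideas below are classical. The special role of the boundary $\sqrt t$ appears in [1, 3, 21], and likelihood mixtures for Brownian boundaries in [18]. Section 6.5 uses a product supermartingale in the spirit of direct product theorems [7], and a Poisson recursion in the spirit of [5].

### 3.2. Roadmap

Section 4 defines the design and states the results. Theorem 4.1 describes its output, Theorem 4.3 shows that no design has greater minimax power, and Theorem 4.4 treats a fixed number of maps. Sections 5, 6 and 7 contain their proofs.

## 4. Main theoretical results

### 4.1. The design

Rank the individuals so that their phenotypes satisfy $|y_1|\ge|y_2|\ge\cdots$. At a location $t$, put
$$S_n=\sum_{j\le n}y_jX_j(t),\qquad I_n=\sum_{j\le n}y_j^2,\qquad z_n=S_n/\sqrt{I_n}.$$
Let $n_0=\lceil L^{20}\rceil$, $n_1=\lfloor M/\sqrt L\rfloor$ and $p(z)=\min\{1,(z^2-1)_+/\sqrt L\}$. A *probe* has four steps.

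1. Draw $t$ from $\mu/M$. Cancel the probe if that chromosome has already been probed.
2. Type the first $n_0$ individuals at $t$. Continue with probability $p(z_{n_0})$.
3. Type the next individuals one at a time, and abandon $t$ as soon as $z_n^2\le1$.
4. If $t$ survives through $n=n_1$, declare a *hit*, with estimate $\hat\theta(t)=S_{n_1}/I_{n_1}$.

Probes are repeated until the budget is spent. Each marker thus receives its own selection threshold, chosen by the data. The rule uses no knowledge of $\sigma$, $H$ or the number of QTLs. Set
$$\kappa=\varphi(1)\log\frac a{a-1}.$$

### 4.2. The hits form a Poisson sample

**Theorem 4.1.** *Assume (A1)–(A3), and run the design with budget $bM$, for a fixed $b>0$. The point process of hits is at total variation distance $o(1)$ from a Poisson process with intensity*
$$\frac b\kappa\,\theta^2(t)\,\mu(dt).$$
*For every $\epsilon>0$, with probability tending to one, all hits satisfy $|\hat\theta(t)-\theta(t)|\le\epsilon|\theta(t)|$.*

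The proof is given in Section 5. The limiting number of hits depends on the architecture only through $H$. Let $\hat H$ be $\kappa/b$ times this number. Let $\hat F$ be the empirical distribution function of $\log|\hat\theta|$ over the hits, and let
$$F(x)=H^{-1}\int 1_{\{\log|\theta|\le x\}}\,\theta^2d\mu$$
describe how the signal is distributed over effect sizes.

**Corollary 4.2.** *Under the same assumptions, if $H\ge h^2$, then for each $\epsilon>0$,*
$$\mathrm P(|\hat H-H|>\epsilon)\le\frac{\kappa H}{b\epsilon^2}+o(1),$$
$$\mathrm P\{d_{\text{Lévy}}(\hat F,F)>\epsilon\}\le2\exp\Big\{-\frac{bh^2}{\kappa}(1-e^{-2\epsilon^2})\Big\}+o(1).$$

*Proof.* Apply Chebyshev's inequality to the Poisson count. Given that count, the Poisson points are independent with law $\theta^2\mu/H$. Apply the Dvoretzky–Kiefer–Wolfowitz inequality and average over the count. ∎

### 4.3. Main result on optimality

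**Theorem 4.3.** *Assume (A1)–(A3), and fix $b>0$ and $0<h^2<1-\sigma_0^2$. For every design with budget $bM$ and every test of asymptotic level $\alpha$,*
$$\limsup_{M\to\infty}\ \inf_{H\ge h^2}\mathrm P(\text{reject})\le1-(1-\alpha)e^{-bh^2/\kappa}.$$
*The bound is attained, as a limit, by the design of Section 4.1. One rejects if there is a hit, and otherwise rejects with probability $\alpha$.*

Attainment follows from Theorem 4.1. The bound is proved in Section 6.

The constant has a simple reading. An unlinked marker survives $n$ calls with probability asymptotically proportional to $1/I_n$, so the cost is proportional to $\sum_n1/I_n$. With unselected individuals this sum is of order $\log M$. With the extremes, $I_n\sim2n\log(N/n)$ and the sum stays bounded. For $N=M^2$ we get $\kappa\approx0.168$.

### 4.4. Designs with a fixed number of maps

An *$r$-map design* fixes integers $K_i,N_i$, for $1\le i\le r$. After seeing the phenotypes, and before any call, it chooses $r$ maps of $K_i$ markers and $r$ groups of $N_i$ individuals, possibly at random. Group $i$ is typed on map $i$, at total cost $\sum K_iN_i$. With thresholds at empirical quantiles, classical selective genotyping has $r=1$ and the design of [16] has $r=2$.

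**Theorem 4.4.** *Assume (A1)–(A3). Fix $r\ge1$, $\xi\ge0$ and $0<h^2<1-\sigma_0^2$, and allow the budget $M^{1+\xi}$.*

*i) If $\xi<1/(r+1)$, every test of asymptotic level $\alpha$ based on an $r$-map design has worst-case power at most $\alpha+o(1)$ against $H\ge h^2$.*

*ii) If $\xi>1/(r+1)$, some $r$-map design with nested maps admits a test whose two error probabilities tend to zero uniformly.*

The proof is given in Section 7.

**Remark 1.** The lower bounds use unscanned QTLs to give $Y$ the same law under both hypotheses. They concern evidence of linkage to the scanned genome, which non-normality of the trait cannot supply. We do not claim that the constants in Corollary 4.2 are optimal for estimation. All results are asymptotic, and the values of $n_0,n_1$ are chosen for the proofs.

## 5. Proof of Theorem 4.1

We first study genotypes given an extreme phenotype, then the Brownian version of a probe, and finally the probes themselves.

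### 5.1. Genotypes given the phenotype

**Lemma 5.1.** *Let $Y$ satisfy (2), (A2) and (A3), with variance $v\in[1/2,1]$ and density $f$. For $|y|\le C\sqrt L$ and $t$ on chromosome $c$,*
$$-\frac{f'(y)}{f(y)}=\frac yv+O(L\omega),\qquad \mathrm E[X(t)\mid Y=y]=\frac{\theta(t)y}{v}+O(L\omega\sqrt{v_c}).$$

*Proof.* Let $f_c$ be the density of $Y-G_c$. Jensen's inequality gives
$$\mathrm E[e^{\varepsilon^2/2}\mid Y-G_c=y]=\frac1{\sigma\sqrt{2\pi}f_c(y)}\le e^{(y^2+1)/(2\sigma^2)}.$$
By Jensen's inequality again, the conditional mean of $\varepsilon^2$ is $O(L)$. Hence $f_c'/f_c=O(\sqrt L)$ and $f_c''/f_c=O(L)$.

Put $\psi=-f'(y)/f(y)$. Since $f(y)=\mathrm Ef_c(y-G_c)$, we have $\psi=-f_c'(y)/f_c(y)+O(L\omega)$. For a centred function $U$ of chromosome $c$, Taylor's formula now gives
$$\mathrm E[U\mid Y=y]=\frac{\mathrm E\,Uf_c(y-G_c)}{\mathrm Ef_c(y-G_c)}=\psi\,\mathrm E(UG_c)+O(L\omega\,\mathrm E|UG_c|).$$
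Take $U=G_c$, sum over $c$, and use Tweedie's identity $\sigma^2\psi=y-\sum_c\mathrm E[G_c\mid Y=y]$. This proves the first claim. The choice $U=X(t)$ proves the second. ∎

For $v=1$, integration yields
$$\log f(y)=-y^2/2+O(1),\qquad|y|\le C\sqrt L.\tag{3}$$
By Bernstein's inequality, $\max_j|Y_j|>C\sqrt L$ is negligible for large $C$. Binomial concentration and (3) then show that, with probability tending to one,
$$y_j^2=2\log(N/j)+o(L)\quad\text{uniformly in }j\le N.\tag{4}$$
On this event $I_n\sim2n\log(N/n)$ for $n\le M$, and therefore
$$\sum_{n=n_0}^{n_1}\frac1{I_n}\longrightarrow\frac12\log\frac a{a-1}.\tag{5}$$

### 5.2. The Brownian probe

**Lemma 5.2.** *Let $W$ be a Brownian motion started at $\theta$. Suppose $0<s\le s_0$, $\theta^2\le s_0$, $\log(s_0/s)=O(L)$ and $\zeta=1+O(L^{-2})$. Put*
$$A_u=\{W_x>\zeta\sqrt x\text{ for all }x\in[s,u]\},\qquad z=W_{s_0}/\sqrt{s_0}.$$
*For every event $\mathcal E$ determined by $W_s$,*
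$$s_0\sqrt L\;\mathrm E[p(z+O(L^{-2}));A_{s_0}\cap\mathcal E]=\mathrm E[W_s^2-s;\,W_s>\sqrt s,\,\mathcal E]+o(\theta^2+s).$$

*Proof.* Put $D(u)=\mathrm E[W_u^2-\zeta^2u;A_u]$, and let $D^*$ be its supremum on $[s,s_0]$. Optional stopping gives $D'(u)=(1-\zeta^2)\mathrm P(A_u)$. Applied to $W_u-\zeta\sqrt u$, it also gives
$$\int_u^{2u}\frac{\zeta\,\mathrm P(A_x)}{2\sqrt x}\,dx\le\mathrm E[W_u-\zeta\sqrt u;A_u]\le\frac{D(u)}{2\zeta\sqrt u}.$$
Thus $u\mathrm P(A_u)\le C(D^*+s)$ on $[s,s_0]$, and $|D(u)-D(s)|\le C(D^*+s)/L$. It follows that $D^*$ and $u\mathrm P(A_u)$ are $O(\theta^2+s)$. Inserting $\mathcal E$ in the formula for $D'$, we get
$$s_0\,\mathrm E[z^2-\zeta^2;A_{s_0}\cap\mathcal E]=\mathrm E[W_s^2-s;\,W_s>\sqrt s,\,\mathcal E]+o(\theta^2+s).$$

By Itô's formula, the derivative of $\mathrm E[(W_u^2-\zeta^2u)^2;A_u]$ is at most $C\{D(u)+u\mathrm P(A_u)\}$. Its initial value is $O((\theta^2+s)^2)$. Hence $s_0\mathrm E[z^4;A_{s_0}]=O(\theta^2+s)$. To conclude, note that for $z\ge\zeta$,
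$$\sqrt L\,p(z+O(L^{-2}))=z^2-\zeta^2+O(z^4/\sqrt L).\qquad∎$$

### 5.3. Study of the probes

Work on the event (4), and put $\lambda=I_{n_0}/\sqrt L\asymp L^{20.5}$. We study the first $O(M/\lambda)$ probes.

Let $\mathcal A$ be the set of chromosomes already probed at a given stage. It is independent of the genotypes. By Markov's inequality, with probability tending to one, $\sum_{c\in\mathcal A}v_c\le L^{-18}$ at every stage. Bernstein's inequality then gives $|\sum_{c\in\mathcal A}G_c|\le L^{-8}$ for all individuals and stages, outside a negligible event.

Condition on the phenotypes, the past, and the complete genotypes on $\mathcal A$. Let the next location $t$ lie on $c\notin\mathcal A$, and write $\theta=\theta(t)$. Apply Lemma 5.1 to $Y-\sum_{\mathcal A}G_c$. The variables $X_j(t)$, $j\le n_1$, are conditionally independent, with means $y_j(\theta+e_j)$, where $|e_j|\le e:=CL^{-8}\sqrt{v_c}$.

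Embed the centred walk in a Brownian motion $\widetilde W$. Outside a negligible event, the $n$th embedding time is $I_n\{1+O(L^{-9})\}$ for all $n_0\le n\le n_1$. The Gaussian bound on Brownian oscillations then gives
$$|S_n-\widetilde W_I-\theta I|\le eI+L^{-3}\sqrt I\qquad\text{for }I\in[I_{n-1},I_{n+1}].\tag{6}$$

The steps are $O(\sqrt L)$, so a surviving walk cannot change sign. By (6), survival on the positive side lies between two Brownian survival events, with drifts $\theta\mp e$ and boundaries $(1\pm L^{-2})\sqrt I$. Time inversion, $W_u=u\widetilde W_{1/u}+\theta\mp e$, turns them into the events of Lemma 5.2, with $s=1/I_n$ and $s_0=1/I_{n_0}$.

Changing the starting point by $e$ changes the main term of that lemma by $O(e(|\theta|+e+\sqrt s))=o(v_c+s)$. Adding the negative side, we obtain
$$\mathrm P(\text{survival through }n)=\lambda\big\{\mathrm E(W_s^2-s)_++o(v_c+s)\big\},\qquad W_s\sim\mathcal N(\theta,s).\tag{7}$$
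Now $\mathrm E(W_s^2-s)=\theta^2$, and $W_s^2$ is stochastically increasing in $|\theta|$. Therefore
$$\max\{\theta^2,2\varphi(1)s\}\le\mathrm E(W_s^2-s)_+\le\theta^2+2\varphi(1)s.\tag{8}$$

Average over $t$. The integral of $v_c$ against $\mu$ is $O(1)$. The set $\mathcal A$ has $\mu$-measure $o(M)$ and $\theta^2\mu$-measure $o(1)$. By (5), (7) and (8), the conditional expected cost of a probe is
$$O(n_0)+\lambda\Big\{(2\varphi(1)+o(1))\sum_{n=n_0}^{n_1}I_n^{-1}+O(n_1/M)\Big\}=\lambda(\kappa+o(1)).$$
Since $M/I_{n_1}\to0$, the conditional subprobability law of its hit is $(\lambda/M)\theta^2\mu$, up to $o(\lambda/M)$ in total variation.

Fix $u>0$. The hits of the first $uM/\lambda$ probes can thus be coupled, with failure probability $o(1)$, to a Poisson process of intensity $u\theta^2\mu$. Each probe costs at most $n_1=o(M)$, so the centred total cost is a martingale of variance $o(M^2)$. These probes therefore cost $u\kappa M+o_{\mathrm P}(M)$. Taking $u$ just below and just above $b/\kappa$ proves the first assertion.

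For the second, fix $\epsilon'>0$. Locations with $\theta^2<\epsilon'(v_c+1/M)$ have $\theta^2\mu$-measure $O(\epsilon')$. At the others, $e=o(|\theta|)$ and $s=1/I_{n_1}=o(\theta^2)$. By (6), an inaccurate estimate there implies $\mathcal E=\{|W_s-\theta|>\epsilon|\theta|/2\}$, and $\mathrm E[W_s^2;\mathcal E]=o(\theta^2)$. Lemma 5.2 shows that the expected number of such hits is $o(1)$. Let $\epsilon'\to0$. ∎

## 6. Proof of Theorem 4.3

There are five parts:

1. an inequality for Brownian stopping times;
2. a least favourable prior;
3. a censored experiment that is indistinguishable from the null;
4. the cost of reaching a QTL on one chromosome;
5. the passage to the whole genome.

### 6.1. An inequality for stopping times

For a standard Brownian motion $W$ and a stopping time $\tau$, write
$$\mathrm P_q(\tau\ge x)=\mathrm E[e^{qW_x-q^2x/2};\tau\ge x].$$
This is the probability of surviving to time $x$ under drift $q$.

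**Lemma 6.1.** *For every $\epsilon>0$ there are $\eta_0,A_0>0$ such that, for $0\le\eta\le\eta_0$, $A\ge A_0$ and every stopping time $\tau$,*
$$\int_{\mathbb R}\mathrm P_q(\tau\ge A/q^2)\,|q|^{-3-2\eta}\,dq\le\Big(\frac1{2\varphi(1)}+\epsilon\Big)\mathrm E\tau^{1+\eta}.$$

*Proof.* By monotone convergence we may take $\tau$ bounded. Optional stopping and the substitution $x=q\sqrt\tau$ show that the left side is $\mathrm E[\tau^{1+\eta}\Phi_A(W_\tau/\sqrt\tau);\tau>0]$, where
$$\Phi_A(z)=\int_{|x|\ge\sqrt A}e^{xz-x^2/2}|x|^{-3-2\eta}dx.$$

Take $\eta\le1/4$, and define $\mathcal Lu=\frac12u''-\frac z2u'+(1+\eta)u$. Put $\zeta=\sqrt{1+4\eta}$ and $U(z)=(z^2-\zeta^2)z^{2\eta}$. For $z\ge\zeta$,
$$\mathcal LU=\eta(1-2\eta)z^{2\eta}(\zeta^2/z^2-1)\le0.$$
Define an even function $\Psi\ge0$, equal to zero on $[-\zeta,\zeta]$, by
$$\Psi(z)=U(z)\int_\zeta^z\frac{e^{x^2/2}J(x)}{U(x)^2}\,dx\quad(z>\zeta),\qquad J(x)=2\int_\zeta^xU(y)e^{-y^2/2}dy.$$
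It is $C^1$ with locally bounded second derivative. For $z>\zeta$ we have $\mathcal L\Psi=1+(\Psi/U)\mathcal LU\le1$.

As $z\to\infty$, uniformly in $\eta\le1/4$ and $A\ge1$,
$$\Psi(z)\sim J(\infty)\,e^{z^2/2}z^{-3-2\eta},\qquad\Phi_A(z)\le(\sqrt{2\pi}+o(1))\,e^{z^2/2}z^{-3-2\eta}.$$
As $\eta\to0$, $J(\infty)\to2e^{-1/2}$. As $A\to\infty$, $\Phi_A\to0$ uniformly on bounded sets. Hence, for small $\eta$ and large $A$,
$$\Phi_A\le\Big(\frac1{2\varphi(1)}+\frac\epsilon2\Big)\Psi+\frac\epsilon2.$$

The nonnegative process $x^{1+\eta}\Psi(W_x/\sqrt x)$ has drift $x^\eta\mathcal L\Psi\le x^\eta$. Its expectation tends to zero as $x\downarrow0$, because $\Psi\varphi$ is integrable. Itô's formula and Fatou's lemma give $\mathrm E[\tau^{1+\eta}\Psi(W_\tau/\sqrt\tau);\tau>0]\le\mathrm E\tau^{1+\eta}$. ∎

Define the increasing function
$$w(x)=\int_0^{1/\sqrt L}(x/N)^\eta d\eta.$$
Uniformly for $1\le x\le M^{(1+a)/2}$, we have $w(x)\sim1/\log(N/x)$. Integrating Lemma 6.1 against $N^{-\eta}d\eta$ shows that, if $A\to\infty$,
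$$\int\mathrm P_q(\tau\ge A/q^2)\,w(q^{-2})|q|^{-3}dq\le\frac{1+o(1)}{2\varphi(1)}\,\mathrm E[\tau w(\tau)].\tag{9}$$

### 6.2. The prior

Fix a small $\delta>0$. Constants in $O(\delta)$ do not depend on $\delta$, while other constants may. Let
$$\pi(dt,dq)=\frac\beta M\,\mu(dt)\,w(q^{-2})|q|^{-3}\,1_{\{M^\delta\le q^{-2}\le M^{1-\delta}\}}\,dq,$$
with $\beta$ chosen so that $\int q^2d\pi=h^2+\delta$. Then
$$\beta\longrightarrow(h^2+\delta)\Big/\log\frac{a-\delta}{a-1+\delta}.\tag{10}$$
The restriction $\pi_c$ to chromosome $c$ satisfies
$$|\pi_c|\le CM^{-\delta},\qquad\int|q|\,d\pi_c\le CM^{-(1+\delta)/2}.\tag{11}$$
Independently, each scanned chromosome receives a *type* $(t,q)$ from $\pi_c$, or is *empty* with probability $1-|\pi_c|$.

Divide the range of $|q|$ into $\lceil L^3\rceil$ classes of equal logarithmic length, with representatives $q_i$. A chromosome of type $(t,q)$ in class $i$ carries one QTL, at $t$, with effect $\operatorname{sign}(q)q_i$.

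Let $m_i$ be $1+\delta$ times the expected count in class $i$, rounded up. These expected counts exceed $M^{\delta/2}$, so the event that some count reaches $m_i$ is negligible. Condition the prior on no count exceeding $m_i$. Complete each class to exactly $m_i$ QTLs using separate unscanned chromosomes, and choose $\sigma$ so that $\operatorname{Var}Y=1$.

For small $\delta$ and large $M$, (A2) and (A3) hold. Also $H\ge h^2$ with probability tending to one. The law of $Y$ does not depend on the types. Let $\mathrm P_0$ be the null law in which all these QTLs are unscanned.

*Isolating one chromosome.* Fix $c$. Outside a negligible event, the other scanned chromosomes leave at least one QTL unused in each class. Reserve one per class, so that the QTL of $c$, if any, is a reserved one. Let $\xi_{ij}$ be their genotypes in individual $j$, multiplied by the signs of their effects. Put
$$r_j=\sigma^{-2}\Big(\sigma\varepsilon_j+\sum_iq_i\xi_{ij}\Big)=\varepsilon_j/\sigma+o(1).$$

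Let $\mathcal G_c$ be generated by all $Y_j$ and $r_j$, the types and genotypes of the other scanned chromosomes, and the randomness of the design. Given $\mathcal G_c$, the type of $c$ still has its prior law. Given also the type $(t,q)$, the $N$ copies of $c$ are independent. Their densities relative to Haldane's law are
$$1+g_jX_j(t),\qquad g_j=\operatorname{sign}(q)\,\mathrm E[\xi_{ij}\mid r_j].$$
Conditioning further on the other reserved genotypes turns this expectation into $\tanh\{q_i(r_j-\sigma^{-2}\sum_{i'\ne i}q_{i'}\xi_{i'j})\}$. Thus, outside a negligible event in $\mathcal G_c$,
$$\max_j|r_j|\le C\sqrt L,\qquad g_j=q\,\{r_j+O(1/L)\}.\tag{12}$$
We work outside these negligible events from now on.

### 6.3. The censored experiment

Define the clock $n_t=\sum\rho^2(t,s)$, summed over the locations $s$ of the calls made so far. By (1), its integral over a chromosome is the number of calls there. A QTL of type $(t,q)$ is *exposed* once
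$$n_t\ge q^{-2}L^{-1/2}.$$

In the censored experiment, all later calls on an exposed chromosome receive artificial answers. These are drawn from Haldane's conditional law given the recorded answers. Let $\widetilde{\mathrm P}$ be the resulting law, averaged over the prior. Let $\mathcal D$ consist of the phenotypes, the randomness of the design and the recorded answers. Add to $\mathcal G_c$ the randomness used for artificial answers on chromosomes other than $c$.

Fix $t$, and let $x_j$ be the conditional mean of $X_j(t)$ under Haldane's law, given the recorded answers. Under that law, a call on $j$ at $s$ satisfies
$$\mathrm E[(\Delta x_j)^2\mid\text{past}]\le\rho^2(t,s).\tag{13}$$
This is clear if $s=t$. The increment vanishes if $s$ or $t$ is already observed, or if an observed site separates them. Otherwise the conditional law of $(X_j(t),X_j(s))$ is proportional to $e^{\gamma xx'+ux+u'x'}$, where $\tanh\gamma=\rho(t,s)$. The regression slope of $X_j(t)$ on $X_j(s)$ is then $\frac12\{\tanh(u+\gamma)-\tanh(u-\gamma)\}\le\tanh\gamma$, which proves (13).

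Let $\mathrm P^c$ be the law given $\mathcal G_c$ when $c$ is empty. The likelihood ratio of type $(t,q)$ relative to $\mathrm P^c$ is
$$\Lambda_{t,q}=\prod_k(1+u_k),\qquad u_k=\frac{g_j\Delta x_j}{1+g_jx_j}.$$
The product runs over calls on $c$ up to exposure, and $j$ is the individual called. By (12) and (13), the martingale increments $u_k$ are $O(|q|\sqrt L)$, with total predictable variation $O(\sqrt L)$. For each fixed $p\ge2$, and at every stage, this gives
$$\mathrm E^c\Lambda_{t,q}^p\le e^{C_p\sqrt L}=M^{o(1)}.\tag{14}$$

Call individual $j$ *atypical* if $|\varepsilon_j/\sigma-Y_j|>\delta\sqrt L$. Let $B'$ be the number of calls on atypical individuals.

**Lemma 6.2.** *The laws of $\mathcal D$ under $\widetilde{\mathrm P}$ and $\mathrm P_0$ are at total variation distance $o(1)$. Moreover, $\widetilde{\mathrm E}B'=o(M)$.*

*Proof.* Put $Z_j=Y_j-\sigma\varepsilon_j+\varepsilon_j'$, with new independent standard normal variables $\varepsilon_j'$. We prove the first claim for $(\mathcal D,Z)$. The law of $(Y,Z)$ is the same in both experiments. Adding $Z$ to $\mathcal G_c$ changes $g_j$, but the same hyperbolic tangent formula gives $|g_j|\le C|q|\sqrt L$ outside a negligible event. So (14) remains valid.

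Given this enlarged information and the past, the next answer on $c$ has density
$$1+O\Big(\sqrt L\int|q|\Lambda_{t,q}\,d\pi_c\Big)$$
relative to its null conditional law. By (11), (14) and Minkowski's inequality, the integral exceeds $M^{-1/2-\delta/4}$ with $\mathrm P^c$-probability smaller than any power of $1/M$. The same holds under $\widetilde{\mathrm P}$, whose conditional density relative to $\mathrm P^c$ is bounded in $L^2$.

By convexity of the squared Hellinger distance, we may remove the conditioning on $\mathcal G_c$. The expected squared distance for each call is then $O(LM^{-1-\delta/2})$. There are at most $bM$ calls, so the Hellinger criterion applies.

If $j$ is atypical, then $|\varepsilon_j'|$ or $|Z_j-(1-\sigma^2)Y_j|$ exceeds $\sigma^2\delta\sqrt L/2$. The first possibility accounts for $o(M)$ calls on average, because $\varepsilon'$ is independent of $\mathcal D$.

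For the second we may work under $\mathrm P_0$, where $\mathcal D$ and $Z$ are independent given $Y$. We have $Z-(1-\sigma^2)Y=\varepsilon'-\sigma(\varepsilon-\sigma Y)$. By (3), for $|y|\le C\sqrt L$,
$$\mathrm E[e^{\pm(\varepsilon-\sigma y)}\mid Y=y]=e^{1/2\mp\sigma y}\,\frac{f(y\mp\sigma)}{f(y)}=O(1).$$
So this possibility also accounts for $o(M)$ calls on average. ∎

### 6.4. One chromosome

At the end of the experiment, put
$$Q_c=\int\Lambda_{t,q}\,1_{\{n_t\ge q^{-2}L^{-1/2}\}}\,\pi_c(dt,dq).$$
Bayes' formula gives
$$\frac{\widetilde{\mathrm P}(c\text{ carries an exposed QTL}\mid\mathcal G_c,\mathcal D)}{\widetilde{\mathrm P}(c\text{ is empty}\mid\mathcal G_c,\mathcal D)}=\frac{Q_c}{1-|\pi_c|}.\tag{15}$$

**Lemma 6.3.** *Fix the variables $Y_j,\varepsilon_j,r_j$, with (4) and (12) satisfied. Consider any strategy that makes $B_c\le bM$ calls on an empty chromosome $c$, of which $B_c'$ are on atypical individuals. Then*
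$$\mathrm EQ_c\le\frac\beta{\varphi(1)M}\,\mathrm E\big[(1+O(\delta))B_c+CB_c'\big]+M^{-2}.$$

*Proof.* Fix $t$ on $c$, and embed the martingale $S=\sum_jr_jx_j$ in a Brownian motion $W$. After each call at $s$, let $W$ run for the additional time $\delta L\rho^2(t,s)$. Let $\tau_k$ be the total time after $k$ calls. Its compensator is
$$\tau_k^*=\langle S\rangle_k+\delta Ln_t\in[\delta Ln_t,\;CLn_t].$$
Truncate the embedding times at $L^3$, and apply Freedman's inequality on dyadic ranges of $\tau_k^*$. Outside a negligible event,
$$|\tau_k-\tau_k^*|\le L^2\sqrt{\tau_k^*}+L^5\quad\text{for all }k.\tag{16}$$
Write $\tau,\tau^*$ for the final values.

*Comparison of likelihoods.* Fix $q$, and stop at the exposure time $k$. By (12), $u_k=q\{r_j+O(1/L)\}\Delta x_j$, with a predictable coefficient. The martingale $\sum u-qS$ therefore has predictable variation $O(L^{-5/2})$. The compensator of $\sum u^2$ is $q^2\langle S\rangle+O(1/L)$. All increments are $O(M^{-\delta/3})$. Freedman's inequality gives, outside a negligible event,
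$$\log\Lambda_{t,q}=qS-\tfrac12q^2\langle S\rangle+o(1).$$

Multiply $\Lambda_{t,q}$ by the drift-$q$ likelihood ratios of the additional Brownian segments. Given the calls and their answers, this factor has mean one. By (16), the product is $\exp\{qW_{\tau_k}-q^2\tau_k/2+o(1)\}$, and exposure implies $\tau_k\ge A/q^2$ with $A=\delta\sqrt L/2$. The product has second moment $M^{o(1)}$, so the negligible events contribute at most $M^{-4}$. The supermartingale property of the exponential now yields
$$\mathrm E[\Lambda_{t,q};\,n_t\ge q^{-2}L^{-1/2}]\le(1+o(1))\,\mathrm P_q(\tau\ge A/q^2)+M^{-4}.$$
Hence, by (9),
$$\mathrm EQ_c\le\frac{\beta(1+o(1))}{2\varphi(1)M}\int_c\mathrm E[\tau w(\tau)]\,\mu(dt)+M^{-4}.\tag{17}$$

*From Brownian time to calls.* On the event (16), if $\tau^*\ge L^6$ then $\tau=\tau^*\{1+O(1/L)\}$. Otherwise $\tau\le2L^6$ and $w(\tau)\le(1+o(1))w(1)$. Since $\mathrm E\tau=\mathrm E\tau^*$, it follows that
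$$\mathrm E[\tau w(\tau)]\le(1+o(1))\,\mathrm E[\tau^*w(\tau^*\vee1)]+M^{-3}.\tag{18}$$

Each $x_j$ is a martingale bounded by one, so its expected remaining predictable variation is always at most one. By repeated use of Markov's inequality, its total predictable variation has an exponential tail. Outside a negligible event, all these totals are at most $L^2$.

The $\lfloor n_t/L^4\rfloor$ most extreme individuals thus contribute $O(n_t/L)$ to $\langle S\rangle$. By (4), every other individual that is not atypical satisfies
$$r_j^2\le2\log\frac N{1+n_t}+O(\delta)L.$$
Also $w(\tau^*\vee1)\le(1+o(1))/\log\{N/(1+n_t)\}$. Let $n_t'$ be the part of the clock due to atypical individuals. Using (13), we conclude that
$$\tau^*w(\tau^*\vee1)\le(2+O(\delta))\,n_t+Cn_t'.$$
Insert this in (18) and (17). By (1), $\int_cn_t\,d\mu=B_c$ and $\int_cn_t'\,d\mu=B_c'$. ∎

### 6.5. The whole genome

Condition on the types and on all randomness except the genotypes of the empty chromosomes. Assume (4) and (12). The same reserved QTLs, and so the same $r_j$, serve for all empty chromosomes. The design is now a finite decision tree that queries independent Haldane chromosomes.

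Charge each call the amount assigned to it in Lemma 6.3. Given a history of calls on an empty chromosome $c$, let $V_c$ be the largest expected value of
$$\min(Q_c,M^{-\delta/2})-\text{future charges}.$$
The maximum is over continuations on $c$ that use locations in the tree and at most $bM$ calls in total. Then
$$\min(Q_c,M^{-\delta/2})\le V_c\le M^{-\delta/2}.$$
Initially $V_c\le M^{-2}$, by Lemma 6.3. A call on $c$ increases $V_c$ in conditional mean by at most its charge, and leaves the other values unchanged. Therefore
$$\exp\{-M^{\delta/4}\times\text{total charge}\}\prod_{c\text{ empty}}(1+M^{\delta/4}V_c)$$
is a supermartingale, with initial value at most $2$.

Since $M^{\delta/4}V_c=o(1)$, Markov's inequality gives
$$\sum_{c\text{ empty}}V_c\le(1+o(1))\times\text{total charge}+\delta$$
outside a negligible event. By (11) and (14), truncating the $Q_c$ changes their expected sum by $o(1)$. By Lemma 6.2, the expected charge for atypical individuals is $o(1)$. In view of (10), there is a constant $\nu=bh^2/\kappa+O(\delta)$ such that
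$$\widetilde{\mathrm E}\Big[\Big(\sum_{c\text{ empty}}Q_c-\nu\Big)_+;\ (4)\text{ holds}\Big]\longrightarrow0.\tag{19}$$

Let $\mathcal N$ be the number of exposed QTLs. Let $\mathcal F$ be the event that the test accepts and (4) holds. The number of exposed QTLs outside $c$ is determined by $\mathcal G_c$ and $\mathcal D$. Summing (15) over $c$ and using (19), we obtain for each fixed $k$
$$\begin{aligned}(k+1)\,\widetilde{\mathrm P}(\mathcal N=k+1,\mathcal F)&\le(1+o(1))\,\widetilde{\mathrm E}\Big[\sum_{c\text{ empty}}Q_c;\ \mathcal N=k,\mathcal F\Big]+o(1)\\&\le\nu\,\widetilde{\mathrm P}(\mathcal N=k,\mathcal F)+o(1).\end{aligned}$$
The same calculation gives $\widetilde{\mathrm E}[\mathcal N;\mathcal F]\le\nu+o(1)$, so we may iterate and sum over $k$:
$$\widetilde{\mathrm P}(\mathcal N=0,\mathcal F)\ge e^{-\nu}\,\widetilde{\mathrm P}(\mathcal F)-o(1).$$

By Lemma 6.2, $\widetilde{\mathrm P}(\mathcal F)\ge1-\alpha-o(1)$. When $\mathcal N=0$, no artificial answer is given, so the censored and real experiments coincide. The real acceptance probability, averaged over the prior, is therefore at least $(1-\alpha)e^{-\nu}-o(1)$. The prior gives $H\ge h^2$ probability tending to one, so some such architecture satisfies the same bound. Letting $\delta\to0$ completes the proof. ∎

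## 7. Proof of Theorem 4.4

### 7.1. Proof of i)

It suffices to work along subsequences on which $\min(K_i,M)=M^{1-d_i+o(1)}$ for each $i$. Then $N_i\le M^{d_i+\xi+o(1)}$. Since $r\xi<1-\xi$, we can choose $\gamma\in(0,1-\xi)$ outside all the intervals $[d_i,d_i+\xi]$.

Use the construction of Section 6.2 with one class, $q^2=(h^2+\delta)M^{-\gamma}$. Each chromosome carries, with probability $M^\gamma/K$, a QTL at its left end with a random sign. The phenotypes are independent of the types, and hence so are the maps and groups.

With probability tending to one, the maps with $d_i>\gamma$ touch no chromosome carrying a QTL. We may thus replace the chromosomes they touch by independent null chromosomes, at a cost $o(1)$ in total variation.

The remaining maps have $d_i+\xi<\gamma$. So there is $\gamma'<\gamma$ such that each remaining chromosome $c$ is typed on $n_c\le M^{\gamma'}$ individuals. Reveal their whole copies of $c$, one chromosome after another. Given $\mathcal G_c$, the chi-square divergence of these data from the null is
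$$\Big(\frac{M^\gamma}K\Big)^2\Big\{\frac12\prod_j(1+g_j^2)+\frac12\prod_j(1-g_j^2)-1\Big\}\le\Big(\frac{M^\gamma}K\Big)^2\Big(\cosh\sum_jg_j^2-1\Big).$$
Here $\sum_jg_j^2\le Cq^2Ln_c=o(1)$, so the divergence is at most $CL^2n_c^2/M^2$. Since $\sum_cn_c\le M^{1+\xi}$, these bounds sum to $O(L^2M^{\gamma'+\xi-1})=o(1)$. Convexity and the Hellinger criterion show that the mixture and the null are at total variation distance $o(1)$. This proves i).

### 7.2. Proof of ii)

Take $x=M^{\xi'}$ with $1/(r+1)<\xi'<\min(\xi,1/r)$. Draw independent locations from $\mu/M$, and let map $i$ consist of the first $K_i=\lceil ML^5/x^{i-1}\rceil$ of them. Type it on the first $\lfloor x^i\rfloor$ individuals, in their original order. This is an $r$-map design with nested maps, of cost $O(ML^5x)$.

Suppose $H\ge h^2$. Locations with $\theta^2\le h^2/(2M)$ contribute at most $h^2/2$ to $H$. A dyadic decomposition therefore gives $m\in[1,CM]$ such that
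$$\Gamma=\{t:1/m<\theta^2(t)\le2/m\}\quad\text{satisfies}\quad\mu(\Gamma)\ge m/(CL).$$

*Case $m\le x^r/L^3$.* Let $i$ be the smallest index with $m\le x^i/L^3$. Then $K_i\mu(\Gamma)/M\ge L/C$, so map $i$ meets $\Gamma$ with probability tending to one. At such a marker, with $n=\lfloor x^i\rfloor$, the statistic $n^{-1/2}\sum_{j\le n}Y_jX_j(t)$ has variance at most one and absolute mean at least $L^{3/2}/C$.

Reject if any of these statistics, on any map, exceeds $L$ in absolute value. The power tends to one. Under $\mathcal H_0$, Hoeffding's inequality given the phenotypes shows that the rejection probability tends to zero.

*Case $m>x^r/L^3$.* Let $\mathbf X_j$ and $\boldsymbol\theta$ be the vectors of genotypes and correlations on the last map, and let $n=\lfloor x^r\rfloor$. With probability tending to one, $\|\boldsymbol\theta\|^2\ge K_r/(CML)$ and no chromosome carries more than $L^6$ markers. By independence of the chromosomes and the Cauchy–Schwarz inequality, the second moment matrix of $Y\mathbf X$ then has operator norm at most $CL^6$. Consequently
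$$U=\frac1{n(n-1)}\sum_{j\ne j'}Y_jY_{j'}\langle\mathbf X_j,\mathbf X_{j'}\rangle$$
has mean $\|\boldsymbol\theta\|^2$ and variance at most $C(L^6\|\boldsymbol\theta\|^2/n+L^{12}K_r/n^2)$.

Reject if $U>L^7\sqrt{K_r}/n$. Under $\mathcal H_0$ this has probability $o(1)$. Under the alternative, $n\|\boldsymbol\theta\|^2/\sqrt{K_r}\ge(x^{r+1}/M)^{1/2}$, which grows as a power of $M$. Chebyshev's inequality shows that the power tends to one.

The union of the two rejection regions does not depend on $m$, and proves ii). ∎
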